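# The Price of the Round Barrier for Heterogeneous Links in Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In synchronous decentralized federated learning (DFL), a round lasts at least as long as its slowest active link. FedHP counters heterogeneity by choosing local updating frequencies and a connected topology in every round. We ask how close any such configuration can bring synchronous training to asynchronous training. Let $M$ be the smaller of the number of workers and the ratio between the largest and smallest link times. For smooth nonconvex objectives and zero-respecting methods, the worst-case slowdown is $\Theta(M)$ if every topology must be connected. Without this constraint it is $\Theta(\log M)$, and the logarithm is necessary even for randomized methods on IID data. With exact gradients, deterministic methods still lose $\Theta(\log M)$, whereas randomized methods lose $\Theta(\min\{\zeta/\varepsilon,\sqrt{\log M}\})$. Here $\varepsilon$ is the target gradient norm and $\zeta\gtrsim\varepsilon$ is the gradient dissimilarity.

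## I. Introduction

DFL trains a model over peer-to-peer links. It has to cope with two kinds of heterogeneity. 1) *System heterogeneity:* workers and links differ in speed. 2) *Statistical heterogeneity:* workers hold different data.

Liao *et al.* [1] address both with FedHP, a synchronous method. A coordinator assigns local updating frequencies and removes slow links, subject to keeping each round's topology connected. In their experiments FedHP is about as fast as an asynchronous baseline. This raises a question: **can frequency and topology control always remove the cost of the round barrier, and what does the connectivity constraint cost?**

The asynchronous side is understood, since Tyurin and Richtárik [2] determined its optimal time on a network. Begunov and Tyurin [3] showed that synchronous SGD is nearly optimal in many settings where gradients are aggregated directly. On a multi-hop network there is a further obstacle. Two routes of equal total delay may consist of many fast links and of a few slow links, respectively, and one sequence of round lengths must serve both.

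We determine what this obstacle costs. Our contributions are the following.

- Per-round connectivity costs a factor $\Theta(M)$ in the worst case. No connected method has a better worst-case order than a fixed spanning tree.
- With arbitrary topologies the factor is $\Theta(\log M)$. A fixed periodic schedule attains it. The lower bound holds for IID data and a randomized coordinator that sees the entire history.
- With exact gradients, randomization lowers the factor from $\Theta(\log M)$ to $\Theta(\min\{\zeta/\varepsilon,\sqrt{\log M}\})$. The weaker of the two heterogeneities then sets the price.

Sec. II states the model. Sec. III proves the lower bounds, which are the main technical content, and Sec. IV gives matching algorithms. Sec. V compares them, Sec. VI discusses earlier work, and Sec. VII concludes.

## II. Preliminaries and Problem Formulation

### A. Network Model

The base topology is a connected undirected graph on $N$ workers. Link $e$ has communication time $\beta_e>0$, and worker $i$ needs time $\mu_i>0$ per stochastic gradient. These times are fixed and known. Let $\mu_{\max}$ and $\bar\mu$ be the maximum and the mean of the $\mu_i$. Let $R$ be the diameter for the link lengths $\beta_e$. Given a bound $\kappa\ge\beta_{\max}/\beta_{\min}$, put
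$$M=\min\{N,\kappa\}.$$
Logarithms have base 2.

### B. Model Training Process

In round $h$ the coordinator chooses a set $E^h$ of active links and integer frequencies $\tau_i^h\ge0$. Worker $i$ evaluates $\tau_i^h$ stochastic gradients of its objective $f_i$ and then sends messages to its neighbors $\mathcal N_i^h$. As in [1], the round lasts
$$t^h=\max_i\Big(\tau_i^h\mu_i+\max_{j\in\mathcal N_i^h}\beta_{i,j}\Big),$$
where an empty maximum is 0. The $r$-th gradient is returned at time $r\mu_i$ into the round, and messages are delivered when the round ends. Simultaneous events are ordered by worker index, with gradients before deliveries.

Decisions may depend on the entire history at no cost. To keep this free channel from carrying models, we consider *zero-respecting* methods, as in [2]:

- Each worker has a set of *known* coordinates, initially empty, and queries only points supported on that set.
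- It learns the support of every gradient it evaluates, and all coordinates that a sender knew when sending to it.
- The output is supported on coordinates known to at least one worker.

This covers local SGD, gossip, gradient tracking and FedHP, started from the common model $0$. A method is *connected* if every nonempty $E^h$ connects all workers, as FedHP requires. Our lower bounds allow messages of any size. Our algorithms send one vector per message.

### C. Problem Formulation

Let $f=\frac1N\sum_if_i$, with $f(0)-\inf f\le\Delta$, in arbitrary finite dimension. A method *solves the problem in time $t$* if, on every instance satisfying the assumptions of Sec. III, it outputs by time $t$ a point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$.

With smoothness $L$ and gradient variance $\sigma^2$, define
$$Q=\frac{L\Delta}{\varepsilon^2},\qquad T_A=Q\Big(R+\mu_{\max}+\frac{\bar\mu\sigma^2}{N\varepsilon^2}\Big).$$
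For $Q$ above an absolute constant, the asynchronous method Amelie SGD takes time $O(T_A)$ on every network. This is optimal among asynchronous zero-respecting methods when only smoothness of $f$ and Assumption 2 below are imposed [2, Table 2]. We measure the price of the barrier against $T_A$.

## III. Convergence Analysis

**Assumption 1** (*Smoothness*). Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2** (*Gradient noise*). Each stochastic gradient uses a fresh sample, is unbiased, and has variance at most $\sigma^2$.

**Assumption 3** (*Dissimilarity*). For all $x$, $\frac1N\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $M=\min\{N,\kappa\}\ge C$, $Q\ge C\log M$, $R>0$, and $\mu_i=\mu\in(0,R]$ for all $i$. In each case below there is a tree with $N$ workers, diameter $R$ and link ratio at most $\kappa$ on which every method of the stated kind needs time at least $cPT_A$.*

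*(a) Connected methods, with $\sigma=0$ and $\zeta\ge C\varepsilon$: $P=M$.*

*(b) Deterministic methods, with $\sigma=0$ and $\zeta\ge C\varepsilon$: $P=\log M$.*

*(c) All methods, with $\sigma=0$ and $\zeta\ge C\varepsilon$: $P=\min\{\zeta/\varepsilon,\sqrt{\log M}\}$.*

*(d) All methods, with $\zeta=0$ and $\sigma^2=N\varepsilon^2R/\mu$: $P=\log M$.*

In every case $T_A\le3QR$, so it suffices to prove the bound $\Omega(PQR)$. We first construct the network and then the objectives.

### A. A Network with Conflicting Time Scales

For $s\in\{0,\dots,K-1\}$, a *segment of scale $s$* is a path of $2^{K-s}$ links, each of time $2^s$. The tree $\mathcal S(K,m)$ has a hub and one *arm* for each word $(s_1,\dots,s_m)\in\{0,\dots,K-1\}^m$. The arm starts at the hub and consists of segments of scales $s_1,\dots,s_m$, in that order.

All remaining workers are attached to the ends of the arms by unit links, as evenly as possible. The leaves of one arm form a *cluster*. An arm and its cluster, without the hub, form a *branch*.

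We take $K_0\le K\le\frac14\log M$ and $1\le m\le\lceil2\log K\rceil$, where $K_0\ge12$ is a large absolute constant. Then:

- The link ratio is at most $2^K\le\kappa$.
- At most $1+m2^KK^m\le4^K\le\sqrt N$ workers lie outside the clusters.
- Each cluster has between $N/(2K^m)$ and $2N/K^m$ workers.

Choose the time unit so that the diameter $2m2^K+2$ equals $R$.

A *window* is a time interval of length $W=KR/72$. An arm is *crossed outward* in a window if its links, in order from the hub, are active in a strictly increasing sequence of rounds ending in that window. *Crossed inward* refers to the reverse order.

**Lemma 1.** *In any window, at most $(K/2)^m$ arms are crossed outward. If $m=1$, at most $K/6$ are. The same bounds hold for inward crossings.*

*Proof.* Let $\beta^h$ be the largest active link time in round $h$. All but the first of the rounds ending in the window lie inside it. Summing over the rounds ending in the window gives
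$$\sum_h\beta^h\le W+2^{K-1}\le Km2^K/12. \tag{1}$$

Say that a run of consecutive rounds *completes* scale $s$ if at least $2^{K-s}$ of them have $\beta^h\ge2^s$. For any run,
$$\sum_s2^s\,\#\{h:\beta^h\ge2^s\}\le2\sum_h\beta^h.$$
Hence a run with $\sum_h\beta^h=B$ completes at most $2B/2^K$ scales.

We encode a crossed arm $(s_1,\dots,s_m)$ as follows. Starting from the first round ending in the window, rank the scales by the round in which they are completed, breaking ties by $s$. Let $n_1\ge1$ be the rank of $s_1$. Restart after the round that completes $s_1$, let $n_2$ be the new rank of $s_2$, and continue.

Because the arm is crossed, these $m$ disjoint greedy runs all end in the window. The $r$-th run completes at least $n_r$ scales, so (1) gives $\sum_rn_r\le Km/6$. The ranks determine the word. The number of crossed arms is therefore at most
$$\binom{\lfloor Km/6\rfloor}{m}\le(eK/6)^m\le(K/2)^m.$$
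For $m=1$ the binomial coefficient is at most $K/6$. For inward crossings, reverse the words. ∎

### B. Objectives that Require Repeated Crossings

Fix a nondecreasing $C^2$ function $\Psi$ that equals 0 on $(-\infty,\frac12]$ and 1 on $[\frac34,\infty)$. Put $\Phi=1+\tanh$ and $\omega(t)=\frac12\min\{t,0\}^2$.

A point $x\in\mathbb R^{J\times k}$ has $J$ blocks of $k$ coordinates. Set $p_0=1$ and
$$p_j=\Psi\Big(\frac1k\sum_{b=1}^k\Psi(\sqrt k\,x_{j,b})\Big),\qquad a_j=p_{j-1}\prod_{l=j}^J(1-p_l).$$
For arrays $v,w\in\mathbb R^{J\times k}$ define
$$F(x)=k^{-3/2}\sum_{j,b}\Big[\omega(\sqrt k\,x_{j,b})-p_{j-1}\Phi(\sqrt k\,x_{j,b})\Big],$$
$$G_v(x)=\sum_{j=1}^Ja_j\sum_bv_{j,b}\Phi(x_{j,b}),\qquad F_w=F-G_{w-1/k},$$
where $1/k$ is subtracted entrywise. Write $\|v\|_*=\max_j\sum_b|v_{j,b}|$.

**Lemma 2.** *There is an absolute constant $C_0\ge1$ such that:*

1. *$F$ is $C_0$-smooth, $G_v$ is $C_0\|v\|_*$-smooth, and $\|\nabla G_v\|\le C_0\|v\|_*$.*
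2. *$F(0)-\inf F\le2J/\sqrt k$.*
3. *If block $J$ of $x$ is zero, then $\|\nabla F(x)\|\ge1/(5\sqrt k)$.*
4. *If $x_{j,b}=0$, then $\partial_{j,b}F_w(x)=-(p_{j-1}-a_j)/k-a_jw_{j,b}$.*

*Proof.* 1) For $\varphi\in\{\Psi,\Phi\}$, the average $\frac1k\sum_b\varphi(\sqrt k\,x_{j,b})$ has gradient norm at most $\|\varphi'\|_\infty$ and Hessian norm at most $\|\varphi''\|_\infty$. Thus $\sqrt kF$ is the 1-smooth function $\sum_{j,b}\omega(x_{j,b})$ minus a sum of $O(1)$-smooth terms. Each block occurs in at most two of these terms, so $F$ is $O(1)$-smooth.

For $G_v$, let dots denote derivatives along a unit vector with blocks $u_j$. Since $\Psi\ge0$, Taylor's formula gives $(\Psi')^2\le2\|\Psi''\|_\infty\Psi$. Hence
$$|\dot p_j|=O(\sqrt{p_j}\,\|u_j\|),\qquad|\ddot p_j|=O(\|u_j\|^2).$$

Consider independent trials numbered $0,\dots,J$ with success probabilities $p_0,\dots,p_J$. The vector $a=(a_1,\dots,a_{J+1})$ is the law of one plus the index of the last success, and it is multilinear in the $p_j$. For $1\le r<s$ put
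$$\pi_r=\prod_{l>r}(1-p_l),\qquad\pi_{r,s}=\prod_{l>r,\,l\ne s}(1-p_l).$$
The derivative $\partial a/\partial p_r$ is $\pi_r$ times a difference of two probability vectors that do not depend on $p_r,\dots,p_J$. Therefore
$$\|\partial_ra\|_1\le2\pi_r,\qquad\|\partial_r\partial_sa\|_1\le2\pi_{r,s}.$$

Moreover, $\sum_rp_r\pi_r\le1$ and $\sum_{r<s}p_rp_s\pi_{r,s}\le1$. Indeed, the summands are probabilities of disjoint events, which specify the last success and the last two successes, respectively. Cauchy–Schwarz now gives
$$\|\dot a\|_1=O\Big(\sum_r\pi_r\sqrt{p_r}\,\|u_r\|\Big)=O(1),$$
$$\|\ddot a\|_1=O\Big(\sum_r\|u_r\|^2+\sum_{r<s}\pi_{r,s}\sqrt{p_rp_s}\,\|u_r\|\|u_s\|\Big)=O(1).$$
Each sum $\sum_bv_{j,b}\Phi(x_{j,b})$ and its first two directional derivatives are at most $2\|v\|_*$ in absolute value. The product rule gives $|\dot G_v|+|\ddot G_v|=O(\|v\|_*)$.

2) We have $F(0)\le0$ and $F\ge-2J/\sqrt k$.

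3) Since $p_J=0$, there is a first $j$ with $p_j<1$. Then $p_{j-1}=1$, and at least $k/4$ indices $b$ have $y_b:=\sqrt k\,x_{j,b}<1$. As $p_j$ is nondecreasing in each coordinate and $\Phi\ge0$, these indices satisfy
$$\partial_{j,b}F\le\frac{\omega'(y_b)-\Phi'(y_b)}k\le-\frac2{5k}.$$
Summing the squares proves the claim.

4) Differentiate, using $\Psi'(0)=\omega'(0)=0$ and $\Phi'(0)=1$. ∎

The *level* of a worker is the largest $j$ such that it knows more than $k/2$ coordinates of block $j$, or 0 if there is none. The *system level* is the largest level of any worker.

**Remark 1** (*Progress rule*). At a query of a worker of level $\ell$ we have $p_j=0$ for all $j>\ell$, so $a_{\ell+1}=p_\ell$. By part 4 of Lemma 2, evaluating $\nabla F_w$ reveals no new coordinate beyond block $\ell+1$. It reveals a new coordinate $(\ell+1,b)$ only if $w_{\ell+1,b}\ne0$.

**Remark 2** (*Scaling*). Put
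$$\gamma=10\varepsilon\sqrt k,\qquad L'=\frac L{10C_0},\qquad J=\Big\lfloor\frac Q{2000C_0\sqrt k}\Big\rfloor,$$
and replace every function $g$ above by $(\gamma^2/L')\,g(L'x/\gamma)$. The scaled $F$ has initial gap at most $\Delta$, and its gradient norm is at least $2\varepsilon$ whenever block $J$ is zero.

By Remark 1, block $J$ is unknown until the system level reaches $J-1$. A method therefore fails at time $t$ if the system level is then at most $J-2$ with probability at least $1/2$. We always take $k\le\log M$, so $J-2=\Omega(Q/\sqrt k)$ when $C$ is large.

**Remark 3** (*Data assignment*). For each $j$, choose disjoint *holder sets* $\mathcal H_{j,1},\dots,\mathcal H_{j,k}$ of at least $N/(8k)$ workers each. Let $w^i_{j,b}=N/(k|\mathcal H_{j,b}|)$ for $i\in\mathcal H_{j,b}$, and $w^i_{j,b}=0$ otherwise. Give worker $i$ the scaled $F_{w^i}$.

The weights average to $1/k$ over the workers, so $f$ is the scaled $F$. Since $\|w^i-1/k\|_*\le9$, Assumption 1 holds, and Assumption 3 holds whenever
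$$\zeta\ge90C_0\varepsilon\sqrt k. \tag{2}$$
When $k=1$ we omit the index $b$.

### C. Proof of Theorem 1

We say that a worker *produces* a coordinate when it learns it from a gradient evaluation.

**(a) Connected methods.** Let $n=\lfloor M/2\rfloor$. Take a path of $n$ unit links, and attach one extra worker to an end by a link of time $n$. Attach the other workers evenly to the two ends by unit links. This gives two clusters of at least $N/8$ workers each. Choose the time unit so that $R=2n+1$.

Take $k=1$, and let $\mathcal H_j$ be the left cluster for odd $j$ and the right cluster for even $j$. Until the system level exceeds $j$, coordinate $j$ is produced only in $\mathcal H_j$. Coordinate $j+1$ is first produced by a worker in the opposite cluster that knows coordinate $j$.

Hence at least $n$ whole communicating rounds separate the first appearances of these two coordinates. Each such round activates the entire tree, so it lasts at least $n$. Reaching level $J-1$ takes time at least $(J-2)n^2=\Omega(MQR)$.

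**(b) Deterministic methods.** Use $\mathcal S(K,1)$ with $K=\lfloor\frac14\log M\rfloor$, and take $k=1$. Each $\mathcal H_j$ will be a union of $\lfloor K/3\rfloor$ clusters, so $|\mathcal H_j|\ge N/8$. Choose $\mathcal H_1$ arbitrarily and divide time into consecutive windows.

We maintain the following invariant: at the start of window $j$, the sets $\mathcal H_1,\dots,\mathcal H_j$ are fixed and the system level is at most $j-1$.

During window $j$, answer all queries using $w_l^i=0$ for $l>j$. By Remark 1, the system level stays at most $j$, and coordinate $j$ is produced only in $\mathcal H_j$. To enter another cluster, it must cross that cluster's arm outward. By Lemma 1, at least $K-K/3-K/6=K/2$ clusters still contain no worker that knows coordinate $j$ when the window ends. Choose $\mathcal H_{j+1}$ among them.

This choice agrees with all earlier answers. It changes $w^i_{j+1}$ only for workers whose earlier queries all had $x_j=0$, and $a_{j+1}$ vanishes near such points. Since the method is deterministic, its run on the final instance is the run just described. At time $(J-2)W=\Omega(QR\log M)$, the system level is at most $J-2$.

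**(c) Randomized methods with exact gradients.** Use $\mathcal S(K,1)$ with
$$k=K=\Big\lfloor\min\Big\{\tfrac14\log M,\ \Big(\frac\zeta{90C_0\varepsilon}\Big)^2\Big\}\Big\rfloor.$$
Then (2) holds, and $K\ge K_0$ when $C$ is large. Let $\mathcal H_{j,b}$ be the $b$-th cluster, for every $j$.

We claim that on every run the system level rises by at most one per window. Suppose it equals $\ell$ at the start of a window. By Remark 1, no coordinate in blocks $\ell+2$ and above is known at that time.

Suppose some worker's level exceeds $\ell+1$ within the window, and consider the first such event. Up to that event nothing beyond block $\ell+2$ has been produced, and coordinate $(\ell+2,b)$ has been produced only in cluster $b$. The worker therefore knows more than $K/2$ coordinates of block $\ell+2$, each produced in a different cluster during this window.

The worker lies in at most one branch. Thus more than $K/2-1>K/6$ arms were crossed inward, contradicting Lemma 1. Reaching level $J-1$ therefore takes time more than $(J-2)W=\Omega(QR\sqrt K)$.

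**(d) Randomized methods on IID data.** Use $\mathcal S(K,m)$ with $K=\lfloor\frac14\log M\rfloor$ and $m=\lceil2\log K\rceil$, and take $k=1$. Every worker has the scaled $F$ as its objective. Its oracle returns the gradient of the scaled $F_w$, where $w_j=\xi/q$ for all $j$ and
$$\xi\sim\mathrm{Bernoulli}(q),\qquad q=\frac{100C_0^2\varepsilon^2}{\sigma^2}=\frac{100C_0^2\mu}{NR}\le1.$$
The oracle is unbiased, and by Lemma 2 its variance is at most $\gamma^2C_0^2/q=\sigma^2$. Call an evaluation with $\xi=1$ a *success*. By Remark 1, an evaluation raises a worker's level by at most one, and only if it is a success.

Let $\theta_j$ be the time at which the system level first reaches $j\ge1$. Condition on the history through that event, and consider the window starting there. Call a worker *ahead* if its level is at least $j$. Initially exactly one worker is ahead, and reaching level $j+1$ requires a success by a worker that is already ahead.

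Each worker completes at most $\bar\tau=W/\mu+1\le KR/\mu$ evaluations in the window. The number $Z$ of further successes in the window therefore satisfies
$$\mathbb EZ\le qN\bar\tau\le100C_0^2K.$$

Let $A$ be the set of workers that are ahead when the window ends. A worker becomes ahead only through its own success or through a message from a worker that is ahead. So a cluster meets $A$ only if its branch contains the initial worker, or its branch had a success, or its arm was crossed outward. Lemma 1 gives, on every run,
$$|A|\le\sqrt N+\frac{2N}{K^m}\big(1+Z+(K/2)^m\big).$$

Whether a worker is ahead is determined before its next sample is drawn. Consequently,
$$\Pr[\theta_{j+1}\le\theta_j+W]\le q\bar\tau\,\mathbb E|A|=O(K)\big(N^{-1/2}+K^{1-m}+2^{-m}\big)=O(1/K).$$
This is at most $1/4$ when $K_0$ is large.

Call $j\in\{1,\dots,J-2\}$ *short* if $\theta_{j+1}\le\theta_j+W<\infty$. By Markov's inequality, with probability at least $1/2$ at most half of these indices are short. On that event $\theta_{J-1}>(J-2)W/2=\Omega(QR\log M)$. Remark 2 completes the proof. ∎

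## IV. Algorithm Design

### A. Topology Construction

Fix a root worker and a shortest-path tree. A *pass* either broadcasts a vector from the root or delivers to the root the sum of one vector per worker. In the second case, each worker forwards its partial sum once it has heard from all its children.

**Lemma 3.** *A pass takes time at most $MR$ if the whole tree is active in every round. It takes time at most $3R(2+\log M)$ under a suitable fixed schedule.*

The second schedule is the doubling pattern used in [4], [5].

*Proof.* The tree has depth at most $\min\{N,R/\beta_{\min}\}$, and its links have times at most $\min\{R,\beta_{\max}\}$. The product is at most $MR$.

For the second claim let $\delta=\max\{\beta_{\min},R/N\}$. For a tree link $e$, let $s_e\ge0$ be the least integer with $\beta_e\le\delta2^{s_e}$. Then
$$s_e\le\lceil\log M\rceil,\qquad\delta2^{s_e}\le2\beta_e+R/N.$$
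Activate $e$ in round $h$ exactly when $2^{s_e}$ divides $h$.

A waiting message crosses $e$ within $2^{s_e}$ rounds, and $\sum_e2^{s_e}\le3R/\delta$ along every path from the root. Hence $H=\lfloor3R/\delta\rfloor$ rounds suffice. For each $s$, the links with $s_e=s$ are active in at most $H/2^s$ rounds and take time at most $\delta2^s$. The total time is at most $\delta H(1+\lceil\log M\rceil)$. ∎

The root can also exchange a vector with any single worker in time at most $R$, by activating the links of its path one at a time.

### B. Algorithm Description

The root uses two ways to estimate $\nabla f(x)$. Each has mean squared error at most $\varepsilon^2/2$.

*Full estimate.* Broadcast $x$. In one round, worker $i$ averages
$$\tau_i=\lfloor t^*/\mu_i\rfloor,\qquad t^*=\mu_{\max}+\frac{4\bar\mu\sigma^2}{N\varepsilon^2},$$
stochastic gradients at $x$. A second pass collects the unweighted mean of these averages, as in [2]. Since $\tau_i\ge t^*/(2\mu_i)$, the error is at most
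$$\frac{\sigma^2}{N^2}\sum_i\frac1{\tau_i}\le\frac{2\bar\mu\sigma^2}{Nt^*}\le\frac{\varepsilon^2}2.$$

*Sampled estimate* (for $\sigma=0$). Visit $I\ge2\zeta^2/\varepsilon^2$ independent uniformly random workers and average their gradients. The error is at most $\zeta^2/I$.

Between these estimates the root uses the recursive correction of [6], [7].

**Algorithm 1** (procedure at the root, with period $I\ge1$).

1. Set $x^0=0$, $\eta=1/(2L\sqrt I)$ and $U=\lceil8\sqrt I\,Q\rceil$.
2. For $n=0,\dots,U-1$:
   - If $I$ divides $n$, let $g^n$ be a full or sampled estimate at $x^n$.
   - Otherwise visit a uniformly random worker $i$ and set $g^n=g^{n-1}+\nabla f_i(x^n)-\nabla f_i(x^{n-1})$.
   - Set $x^{n+1}=x^n-\eta g^n$.
3. Output a uniformly random point among $x^0,\dots,x^{U-1}$.

We use $I>1$ only when $\sigma=0$.

**Theorem 2.** *Let $Q\ge1+\log M$. On every network the problem can be solved:*

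*(a) with a fixed connected topology, in time $O(Q(MR+t^*))$;*

*(b) with a fixed periodic schedule, in time $O(Q(R(1+\log M)+t^*))$;*

*(c) if $\sigma=0$, with random topologies, in time $O\big(T_A\min\{1+\zeta/\varepsilon,\sqrt{1+\log M}\}\big)$.*

*Parts (a) and (b) need only Assumption 2 and smoothness of $f$, and they are attained deterministically when $\sigma=0$.*

*Proof.* Put $e^n=g^n-\nabla f(x^n)$. Smoothness of $f$ gives
$$f(x^{n+1})\le f(x^n)-\frac\eta2\|\nabla f(x^n)\|^2-\frac\eta2(1-L\eta)\|g^n\|^2+\frac\eta2\|e^n\|^2. \tag{3}$$
If $I$ divides $n$, then $\mathbb E\|e^n\|^2\le\varepsilon^2/2$. Otherwise $e^n-e^{n-1}$ has conditional mean zero and, by Assumption 1, conditional second moment at most $L^2\eta^2\|g^{n-1}\|^2$. Hence
$$\sum_{n<U}\mathbb E\|e^n\|^2\le\frac{U\varepsilon^2}2+IL^2\eta^2\sum_{n<U}\mathbb E\|g^n\|^2.$$
Since $IL^2\eta^2=\frac14\le1-L\eta$, summing (3) yields
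$$\frac1U\sum_{n<U}\mathbb E\|\nabla f(x^n)\|^2\le\frac{2\Delta}{\eta U}+\frac{\varepsilon^2}2\le\varepsilon^2.$$

For (a) and (b), take $I=1$ with full estimates and apply Lemma 3. When $\sigma=0$, the root knows each $\nabla f(x^n)$ and can output the best iterate.

For (c), take
$$I=\min\{1+\lceil2\zeta^2/\varepsilon^2\rceil,\ \lceil1+\log M\rceil\}.$$
Use sampled estimates if the first term attains the minimum. Otherwise use full estimates with the periodic schedule. Either estimate costs $O(I(R+\mu_{\max}))$, and every other step costs at most $3R+2\mu_{\max}$. Since $I\le2Q$, the total time is $O((U+I)(R+\mu_{\max}))=O(\sqrt I\,T_A)$. ∎

## V. Evaluation

Our evaluation is analytical. Theorems 1 and 2 match in every case.

**Corollary 1.** *Let $M\ge C$ and $Q\ge C\log M$. Over all networks with $N$ workers and link ratio at most $\kappa$, the worst-case ratio of the optimal synchronous time to $T_A$ is as follows.*

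| Gradients and data | Methods | Ratio |
|---|---|---|
| Exact, $\zeta\ge C\varepsilon$ | Connected | $\Theta(M)$ |
| Exact, $\zeta\ge C\varepsilon$ | Deterministic | $\Theta(\log M)$ |
| Exact, $\zeta\ge C\varepsilon$ | Randomized | $\Theta(\min\{\zeta/\varepsilon,\sqrt{\log M}\})$ |
| Worst-case $\sigma$, any $\zeta\ge0$ | Randomized | $\Theta(\log M)$ |

Since asynchronous training attains $O(T_A)$, each lower bound separates the two modes of training. Conversely, in the function class of [2], $T_A$ is optimal on each individual network. In that class, the periodic schedule is within $O(\log M)$ of the asynchronous optimum on every network, and no synchronous method has a better worst-case factor.

In Theorem 2(a) and (b), the extra factor multiplies only $R$. Frequency control thus fully absorbs differences in computing speed, while topology control cannot fully absorb differences in link speed.

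The results have three limits of scope:

- The hard networks have long routes. If a shortest-path tree has bounded depth, a pass takes time $O(R)$ and the loss against $T_A$ is constant. Our bounds therefore do not conflict with the experiments in [1].
- The lower bounds are proved for zero-respecting methods.
- We have not determined the randomized ratio at each noise level between those of Theorem 1(c) and (d).

## VI. Related Work

The round-time model, the free coordinator and the connectivity constraint come from Liao *et al.* [1]. The closest complexity results are [2] and [3]. The lower bounds of [2] allow asynchronous links, so they do not detect a barrier. The logarithm in [3] arises from assigning equal work to workers of unequal speed. Ours persists with identical workers and freely chosen frequencies.

Several works use slow links sparingly. Awerbuch *et al.* [4] align transmissions to powers of two in weighted synchronizers, and Sourav *et al.* [5] use a recursive doubling pattern for gossip with latencies. Lemma 3 adapts this idea. The conflict between scales in Lemma 1 resembles that in the universal restart schedules of Luby *et al.* [8]. In federated learning, Marfoq *et al.* [9] design overlays for throughput, and Do *et al.* [10] wait for slow links less often to shorten the average round. These works do not bound from below the time to a stationary point over all adaptive schedules.

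Our objectives build on the zero-chains of Carmon *et al.* [11]. Placing alternate chain links at distant workers follows Scaman *et al.* [12]. The Bernoulli oracle, and the use of a smooth indicator for the current chain position, are due to Arjevani *et al.* [13]. Peng *et al.* [14] spread each hidden direction over all components to obtain the square-root lower bound for individually smooth finite sums, and Theorem 1(c) uses the same balance of scales. Here the weights $a_j$ also keep the dissimilarity independent of the chain length, and Lemma 1 turns the cost of visiting components into elapsed time.

## VII. Conclusion

We determined the worst-case cost of the round barrier under arbitrary control of local updating frequencies and topologies. Connectivity in every round costs a factor $\Theta(M)$. A periodic schedule of possibly disconnected topologies reduces this to the optimal $\Theta(\log M)$. With exact gradients, randomization reduces it further to $\Theta(\min\{\zeta/\varepsilon,\sqrt{\log M}\})$.
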